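\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{tikz}
\usepackage{natbib}
\usepackage[width=.85\textwidth,font=footnotesize]{caption}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{\LARGE \bf A Short Proof of NP-Hardness for Pursuit\\ on a Graph with Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a pursuer that enters a directed acyclic graph some time after an evader, and learns about the evader's path only by visiting sensors at the nodes. Sundaram, Kalyanam and Casbeer proved that deciding whether capture can be guaranteed with a positive delay is NP-hard, even on trees. We give a shorter proof, by a reduction from the Hamiltonian Path Problem in which the tree has depth two and every pursuer travel time is $1$ or $2$. The proof follows a single run of an arbitrary policy and adds up its travel times. We then recover the hardness of computing and approximating the largest feasible delay, and the hardness for node-sweeping policies. Finally, we show that the decision problem stays NP-hard when the pursuer is faster than the evader on every edge by at least any prescribed constant factor.
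\end{abstract}

\section{Introduction}
\label{sec:intro}

Pursuit and evasion on graphs has been studied under many assumptions about what the pursuer can see, ranging from an invisible evader \citep{parsons} to a fully visible one \citep{aigner}. In this paper, we consider an intermediate setting. An evader drives through a road network towards an exit, triggering a sensor at each node that it passes. An aerial pursuer arrives late, and must fly to a sensor in order to read it.

For this setting, \citet{krishnamoorthy} gave an exponential-time algorithm for the largest delay at which capture can be guaranteed (see also \citealp{kalyanam}). \citet[Theorem~1]{sundaram} then proved that it is NP-hard to decide whether this delay is positive, even on trees. Their proof, the only earlier one that we know of, is a reduction from the metric Traveling Salesperson Problem (TSP) to pursuit on \emph{spider networks}. It needs three preparatory steps. An arbitrary capturing policy is modified twice to bring it into a normal form; the TSP distances are padded so that the pursuer is no slower than the evader; and the metric is extended to the exits by four rules, for which the triangle inequality must be checked.

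The contribution of this paper is a proof of the same theorem, on the same class of networks, that needs none of these steps. We place the two nodes on each leg of the spider at equal distances from every other node. It then does not matter which of the two the pursuer visits, and the normal form can be replaced by one observation: a pursuer that keeps finding nothing must reach every leg in time. Taking all pursuer travel times to be $1$ or $2$ removes the other two steps. The remaining hardness results of \citet{sundaram} follow, as does an extension to faster pursuers. Their algorithm for node-sweeping policies is a separate result, which we do not revisit.

The ingredients have the following origins. Spider networks, and the policy that searches their legs in turn, are from \citet{sundaram}. Encoding adjacency by distances $1$ and $2$ is the textbook reduction to the TSP \citep{garey}. \citet{basilico} reduce the Hamiltonian Path Problem to a patrolling game by adding a start vertex adjacent to all others and imposing a common deadline, as we do here. Extracting a route from one branch of an adaptive policy is a standard adversary argument, used for instance by \citet{gupta} for the adaptive TSP.

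\section{The Pursuit-Evasion Model}
\label{sec:problem}

We use the model of \citet{sundaram}.

\begin{definition}
\label{def:instance}
An instance consists of a directed acyclic graph $\mathcal{R}$ with one source $s$, an evader travel time $d_e(x,y)$ for each edge $(x,y)$, and a pursuer travel time $d_p(x,y)$ for each pair of distinct nodes. All travel times are nonnegative integers. The function $d_p$ is symmetric, obeys the triangle inequality, and is at most $d_e$ on every edge.
\end{definition}

The evader leaves $s$ at time $0$ and follows a directed path of its choice, without stopping, to a sink (a \emph{goal node}). The sensor at a node is green until the evader gets there. From then on it is red and stores the time of that visit.

The pursuer appears at $s$ at a time $D \ge 0$, called its \emph{delay}, which need not be an integer. It may fly between any two nodes or wait at a node, and it reads only the sensor at the node that it occupies. A \emph{policy} determines its next action from its past movements and readings. \emph{Capture} occurs when the evader arrives at a node, possibly a goal node, that the pursuer occupies at that instant. A policy \emph{guarantees capture} if it succeeds against every evader path. For $D=0$, capture takes place at $s$.

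\begin{problem}
{\it Maximum Pursuer Delay Problem (MPDP).} Compute the largest delay $D^*$ for which some policy guarantees capture in a given instance.
\end{problem}

\begin{problem}
{\it Capture Feasibility Problem (CFP).} Decide whether a given instance admits a delay $D>0$ and a policy that guarantees capture with that delay.
\end{problem}

\section{Pursuit-Evasion on the Spider Network of a Graph}
\label{sec:spider}

Let $H$ be an undirected graph with vertices $1,\ldots,n$, where $n \ge 2$. The network $\mathcal{R}_H$ consists of the $n$ paths $s \to c_i \to g_i$, which share only the source (see Fig.~\ref{fig:spider}). We call $\{c_i,g_i\}$ \emph{leg $i$}. The evader travel times are
\[
d_e(s,c_i)=1, \qquad d_e(c_i,g_i)=n,
\]
so the evader reaches its goal node at time $n+1$. For distinct nodes $x$ and $y$, let
\[
d_p(x,y)=
\begin{cases}
2 & \text{if $x$ and $y$ lie on the legs of two distinct nonadjacent vertices of $H$,}\\
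1 & \text{otherwise.}
\end{cases}
\]
The triangle inequality holds because $2 \le 1+1$, and $d_p=1\le d_e$ on every edge. Thus $\mathcal{R}_H$ satisfies Definition~\ref{def:instance}.\footnote{It is also a spider network in the exact sense of \citet[Section~3]{sundaram}, with $L=n+1$.}

\begin{figure}[t]
\centering
\begin{tikzpicture}[nd/.style={circle,draw,inner sep=0pt,minimum size=20pt}]
\node[nd] (s) at (0,0) {\footnotesize $s$};
\foreach \k/\y in {1/1.3,2/0,3/-1.3}{
  \node[nd] (c\k) at (2.8,\y) {\footnotesize $c_{\k}$};
  \node[nd] (g\k) at (5.6,\y) {\footnotesize $g_{\k}$};
  \draw[thick,->] (s) -- node[above] {\footnotesize $1$} (c\k);
  \draw[thick,->] (c\k) -- node[above] {\footnotesize $n$} (g\k);
  \draw[dashed,rounded corners] (2.25,\y-0.5) rectangle (6.15,\y+0.5);
  \node at (6.9,\y) {\footnotesize leg $\k$};
}
\end{tikzpicture}
\caption{The network $\mathcal{R}_H$ for $n=3$, with evader travel times. A flight between two legs takes time $1$ if their indices are adjacent in $H$, and time $2$ if not.}
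\label{fig:spider}
\end{figure}

\begin{proposition}
\label{prop:spider}
Let $D>0$. Some policy guarantees capture on $\mathcal{R}_H$ with delay $D$ if and only if $D \le 1$ and $H$ has a Hamiltonian path.
\end{proposition}

\begin{proof}
For the ``if'' part, number the vertices along the Hamiltonian path. The pursuer follows the route $s,c_1,\ldots,c_{n-1},g_n$, except that if it finds some $c_k$ red, it flies to $g_k$ and stops. Each flight takes time $1$. The sensor at $c_k$ is read at time $D+k>1$, so it is red exactly when the evader took leg $k$. The pursuer therefore reaches the evader's goal node by time $D+n \le n+1$, and waits there to capture it.

For the ``only if'' part, take a policy that guarantees capture. Run it with the true reading at $s$ and green readings everywhere else, until it has visited every leg or time $n+1$ has passed. As long as leg $i$ is unvisited, these are exactly the readings produced by an evader that takes leg $i$, so the run coincides with the actual pursuit of that evader. Since $D>0$, that evader can be captured only on leg $i$, and no later than time $n+1$. Hence the run visits every leg by time $n+1$.

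Number the vertices so that their legs are first visited at times $t_1<\cdots<t_n$, and let $b$ be the number of indices $k<n$ for which $k$ and $k+1$ are nonadjacent in $H$. By the definition of $d_p$ and the triangle inequality, $t_1 \ge D+1$, every gap $t_{k+1}-t_k$ is at least $1$, and the $b$ gaps between nonadjacent vertices are at least $2$. Thus
\[
n+1 \;\ge\; t_n \;\ge\; (D+1)+(n-1)+b,
\]
that is, $D+b\le 1$. Since $D>0$, this gives $D \le 1$ and $b=0$, so $1,\ldots,n$ is a Hamiltonian path.
\end{proof}

\section{NP-Hardness of Capture Feasibility and Maximum Pursuer Delay}
\label{sec:complexity}

The only outside result that we use is the NP-completeness of the following problem \citep[Problem~GT39]{garey}.

\begin{problem}
{\it Hamiltonian Path Problem.} Decide whether a given undirected graph has a path that contains every vertex exactly once.
\end{problem}

\begin{theorem}
\label{thm:main}
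The CFP is NP-hard, even on trees of depth two with all pursuer travel times in $\{1,2\}$ and all evader travel times smaller than the number of nodes.
\end{theorem}

\begin{proof}
Given a graph $H$ with $n\ge 2$ vertices, the instance $\mathcal{R}_H$ has the stated form and can be built in polynomial time. By Proposition~\ref{prop:spider}, its answer is ``yes'' if and only if $H$ has a Hamiltonian path.
\end{proof}

\begin{corollary}
\label{cor:mpdp}
The MPDP is NP-hard, even on instances as in Theorem~\ref{thm:main} that have $D^*\in\{0,1\}$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:spider}, $\mathcal{R}_H$ has $D^*=1$ if $H$ has a Hamiltonian path, and $D^*=0$ otherwise.
\end{proof}

\section{Inapproximability of the Maximum Pursuer Delay}
\label{sec:approx}

As \citet{sundaram} observed, the difficulty of telling a zero delay from a positive one carries over to approximation.

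\begin{definition}
For $\alpha\ge 1$, an $\alpha$-approximation for an instance of the MPDP is a number $D$ with $D \le D^* \le \alpha D$.
\end{definition}

\begin{theorem}
\label{thm:approx}
For every finite $\alpha \ge 1$, computing an $\alpha$-approximation for the MPDP is NP-hard, even on instances as in Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
An $\alpha$-approximation is positive exactly when $D^*$ is. On $\mathcal{R}_H$, it therefore reveals whether $H$ has a Hamiltonian path.
\end{proof}

\section{Hardness for Restricted Policies and Faster Pursuers}
\label{sec:variants}

\subsection{Node-Sweeping Policies}

The following class of policies was introduced by \citet{sundaram}, who also proved the corollary below.

\begin{definition}
A policy on a tree is \emph{node-sweeping} if it visits a node only after it has determined the final color of every sensor at smaller depth.
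\end{definition}

\begin{corollary}
The CFP and the MPDP remain NP-hard on trees when only node-sweeping policies are allowed.
\end{corollary}

\begin{proof}
The policy in the ``if'' part of Proposition~\ref{prop:spider} is node-sweeping, since $s$ is known to be red and a goal node is visited only after the evader's leg is known. The ``only if'' part covers all policies. So the proposition, and with it the proofs in Section~\ref{sec:complexity}, hold under this restriction.
\end{proof}

\subsection{Faster Pursuers}

In the networks above, as in those of \citet{sundaram}, the two players are equally fast on the edges leaving $s$. The model of \citet{krishnamoorthy} requires the pursuer to be strictly faster on every edge. A change in the evader travel times covers this case as well.

\begin{theorem}
For every fixed integer $K\ge 2$, the CFP is NP-hard on trees of depth two in which $d_e \ge K d_p>0$ on every edge.
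\end{theorem}

\begin{proof}
The Hamiltonian Path Problem remains NP-hard on graphs $H$ with $n>K$ vertices. Modify $\mathcal{R}_H$ by setting $d_e(s,c_i)=K$ and $d_e(c_i,g_i)=n-1$. The speed condition holds, and the evader reaches its goal node at time $K+n-1$.

If $H$ has a Hamiltonian path, use the policy from Proposition~\ref{prop:spider} with $D=K-1>0$. The pursuer is at $c_1$ at time $K$, where it captures an evader that took leg $1$. Otherwise, all further readings are taken after time $K$, and the pursuer reaches the correct goal node by time $D+n=K+n-1$.

Conversely, suppose that a policy guarantees capture with some $D>0$. Before time $K$, all sensors on the legs are green and capture is impossible. The argument with green readings from Proposition~\ref{prop:spider} therefore applies when we count only the pursuer's presence on a leg at times $t\ge K$. It gives first visits at times $K\le t_1<\cdots<t_n\le K+n-1$. With $b$ defined as before, $n-1 \ge t_n-t_1 \ge n-1+b$. Thus $b=0$, and $H$ has a Hamiltonian path.
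\end{proof}

\section{Conclusions and Future Work}

We proved that the Capture Feasibility Problem is NP-hard by reading a Hamiltonian path directly off one run of a capturing policy. The same argument gave the hardness of computing and approximating the maximum delay, and extended to node-sweeping policies and faster pursuers. Our instances have a source of large degree and a metric that need not be Euclidean. It would be of interest to find an equally short argument for bounded-degree road networks in the plane.

\end{document}
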